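# Sieve: The Cost of Sending Few Reports in Collusion-Resistant Blockchain Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart contracts pay *publishers* for *reports*, which *validators* place on chain. The Prrr protocol of Chen, Ke, Deng and Eyal resists bribery and collusion with only two on-chain reports. With up to $N$ reports, it spends about $\ln N$ per unit of publisher revenue. However, publishers must still send every report to the validator, so the congestion moves to the mempool.

We determine what it costs to remove this congestion. We consider protocols in which each publisher decides what to send from her own reports and public randomness, and the first nonempty block settles all payments. For every number of reports up to $N$, and almost every outcome of the public randomness, the protocol must give publishers one unit of expected revenue and resist their collusion with the current validator.

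Suppose a publisher sends at most $m$ reports in expectation, where $m=N^{o(1)}$ is bounded away from $1$. We prove that the optimal cost is

$$(1+o(1))\,\frac{\ln^2 N}{\lambda},\qquad\text{where}\quad \frac{e^\lambda-1}{\lambda}=m .$$

The lower bound allows any payment rule in this model and any number of on-chain reports. Our protocol, *Sieve*, attains it with two on-chain reports, exact fairness and a subgame-perfect equilibrium. We also obtain the optimal cost when the guarantees may fail with a sufficiently small probability. Without a bound $N$, exact guarantees force publishers to send every report.

## 1. Introduction

Rollups, bridges and lending contracts act only after someone submits a report. Any valid report will do, so publishers compete for the reward by bribing the validator. Chen, Ke, Deng and Eyal [1] show that this competition can consume all publisher revenue when reports are treated alike. Their protocol, Prrr, gives each report a random value. The validator includes the two best reports and receives the second value, and the winner receives the difference.

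The values in Prrr are hidden from publishers. Otherwise, a large publisher would withhold her own runner-up and earn more than her share. But a publisher who cannot tell which report will win must send them all. If the system generates a million proofs, the network carries a million proofs so that the chain can record two. We ask how far this load can be reduced.

Previous work (§2) filters messages by a public score. A fixed threshold does not suffice here, because participation is unknown. A threshold that passes a few of $N$ reports almost always rejects a lone report.

We use the game of [1] and add a public random label to each report (§3). Each publisher selects what to send without seeing the other publishers' reports, and the first nonempty block settles the payments. A protocol's *load* is the expected number of reports a publisher sends. Its *cost* is the contract's expected payment. For any number of reports up to $N$, and given the public randomness, we require one unit of expected publisher revenue and resistance to publisher–validator collusion. These requirements may fail with probability $\varepsilon$. Prrr has $\varepsilon=0$, load $N$ and cost $\ln N+O(1)$.

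Let $\kappa=\min\{N,\ln(1/\varepsilon)\}$, and let $m=(e^\lambda-1)/\lambda$ be bounded away from $1$. Provided that $\ln m+\ln\ln N=o(\ln\kappa)$, we prove (§4) that load $m$ requires cost

$$(1-o(1))\,\frac{\ln N\cdot\ln\kappa}{\lambda}.$$

Thus, with exact guarantees, constant load raises the cost from order $\log N$ to order $\log^2N$. Allowing failure probability $\exp(-N^{\alpha})$, for a fixed $0<\alpha\le1$, only multiplies the bound by $\alpha$.

We then present Sieve (§5), which meets the bound, including its leading constant. Sieve gives each report a public *tier* and a secret value within that tier. A publisher sends only her highest tier. For $\lambda=\ln2$, she sends fewer than $1.45$ reports in expectation, however many she holds. We show (§6) that withholding, bribery, skipping a block and collusion with the current validator are all unprofitable.

Our contributions, in this model, are:

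1. a lower bound on the cost of any protocol with a given small load;
2. Sieve, a fair and incentive-compatible protocol that matches it; and
3. a proof that sending every report is unavoidable if exact guarantees must hold for unbounded participation.

## 2. Related Work

The closest work is Prrr [1]. We take from it the reporting game, the secret random values and the second-price settlement, which goes back to Vickrey [2]. Within one tier, Sieve is essentially Prrr with a new bounded value function. Prrr's analysis computes the cost of its two value functions. It gives no lower bound on cost and does not limit off-chain traffic. We know of no earlier trade-off between these two quantities.

Other recent work studies different costs of obtaining reports. Mouallem et al. [3] maximize the bribe needed to silence a fixed set of staked nodes. Bahrani, Neuder and Weinberg [4] balance payments to provers against liveness failures. Fassman et al. [5] price the dissemination of transactions.

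Filtering by a public score is common in consensus. Bobtail [6] forwards only proofs of work that pass a threshold tied to the mining difficulty. Algorand [7] discards block proposals that do not have the highest priority seen. Our question is what such filtering costs when a single bribable validator decides what the contract sees.

Several of our tools are known. Geometric hash levels appear in probabilistic counting [8], where random offsets are used to remove periodic effects [9]. The number of ties for the highest level is a classical subject [10]. Bounding a briber's revenue by her marginal contribution is standard in menu auctions [11]. Summing marginal contributions recalls the potential of Hart and Mas-Colell [12], and a similar harmonic gap occurs in money burning [13]. Equation (3) below is the exchangeability argument behind the sampling lemma of Gärtner and Welzl [14]. Our lower bound shows that a filter must pay the harmonic gap repeatedly, and it counts the repetitions.

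## 3. The Reporting Problem with Limited Load

We describe the participants (§3.1), the game (§3.2) and the requirements (§3.3). All rules are measurable, and $H_k=\sum_{i=1}^k1/i$.

### 3.1 Participants and Randomness

An *instance* specifies the publishers and a positive number of reports for each, with at most $N$ reports in total. The protocol knows $N$ but not the instance. As in [1], reports are generated before the game, and participants maximize expected revenue.

Before the game, a public beacon $\theta$ is drawn from a distribution of the designer's choice. Each report also receives an independent *public label*, uniform in $(0,1)$. The beacon and the labels together form the *public draw*. We identify a report with its public label, and write $A_n$ for a set of $n$ independent labels.

Each step has a fresh, independent *secret string* $S$. It consists of an arbitrary global random variable and an independent uniform *secret label* for each report. The validator of the step sees $S$, but publishers act without seeing it. The two labels idealize hashes of the report with the beacon and with the validator's verifiable random function output.

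### 3.2 System Progress

There are finitely many steps, each with a different validator. A step has three phases.

*Publication.* Each publisher sends some of her reports. She may also offer a nonnegative bribe, which is a function of the block and $S$.

*Inclusion.* The validator chooses a *block*, a sequence of distinct reports sent in this step.

*Processing.* For an empty block, the contract pays nothing and the game moves to the next step, if there is one. A nonempty block ends the game, and the contract pays nonnegative amounts to the validator and to the owners of the included reports. The amounts are arbitrary functions of $\theta$, the global secret, and the sequence of public and secret labels in the block.

A *protocol* specifies the payments and a strategy for each participant. In the first step, a publisher holding $A$ is told to send $\sigma(A)\subseteq A$. The *filter* $\sigma$ depends only on $\theta$ and $A$. The protocol may prescribe bribes, although Sieve does not.

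### 3.3 Goal

Chen et al. set four goals. *Progress* asks for a report in the first block. *$C$-efficiency* allows at most $C$ on-chain reports. *Decentralization* asks for positive expected revenues. *Fairness* asks that a publisher's expected revenue be proportional to her number of reports, however the reports are divided among publishers. These expectations are over all randomness, including the public draw.

Participants act after the public draw, so we state the incentive requirements conditionally on it.

**Definition 1 (Robustness).** A public draw is *robust* for an instance if, given the draw, following the protocol has these properties:

1. The first block is nonempty, and the publishers' total expected revenue is at least $1$.
2. No coalition of publishers and the first validator can increase its total expected revenue by deviating.
3. The protocol is a subgame-perfect equilibrium, and no coalition of publishers gains by deviating.

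A protocol is *$\varepsilon$-robust* if, in every instance, the draw is robust with probability at least $1-\varepsilon$.

Our lower bound needs less.

**Definition 2 (Soundness).** A draw is *sound* if property 1 holds and no coalition in property 2 gains more than $\varepsilon$. A protocol is *$\varepsilon$-sound* if, in every instance, the draw is sound with probability at least $1-\varepsilon$.

**Definition 3 (Load and cost).** The *load* of a protocol is $\max_{n\le N}\mathbb E|\sigma(A_n)|$. Its *cost* is the maximum, over instances, of the contract's expected total payment when everyone follows the protocol.

Prrr with its logarithmic value function of rate $1$ is $0$-robust. Its load is $N$ and its cost is $r_{\min}+H_N$, for any chosen $r_{\min}>1$ [1].

It matters that property 1 is conditional on the draw. Otherwise, a protocol could run Prrr with $N$-fold rewards for a $1/N$ fraction of beacons, and pay nothing for the rest. Note also that load counts reports, not bits. It is meant for reports, such as proofs, that must be transmitted individually.

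**Parameters.** Given $m>1$ and $\varepsilon\in[0,1)$, define $\lambda>0$, $\rho$ and $\kappa$ by

$$m=\frac{e^\lambda-1}{\lambda},\qquad \rho=e^\lambda,\qquad \kappa=\min\{N,\ln(1/\varepsilon)\}.$$

We let $N\to\infty$. The parameters $m$ and $\varepsilon$ may depend on $N$, subject to

$$m\ge m_0\ \text{ for a constant } m_0>1,\qquad \ln m+\ln\ln N=o(\ln\kappa).\tag{1}$$

For $\varepsilon=0$, the second condition says $m=N^{o(1)}$. Since $e^{\lambda/2}\le m\le e^\lambda$, condition (1) keeps $\lambda$ bounded away from $0$ and implies

$$\rho\ln N=\kappa^{o(1)},\qquad \varepsilon\le e^{-\kappa}=N^{-\omega(1)},\qquad \frac{\rho}{\rho-m}=O(1).\tag{2}$$

The last estimate uses $m/\rho=(1-e^{-\lambda})/\lambda$.

## 4. A Lower Bound for Every Filter

**Theorem 1.** *Under (1), every $\varepsilon$-sound protocol with load at most $m$ has cost at least $(1-o(1))\ln N\cdot\ln\kappa/\lambda$.*

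The theorem assumes neither fairness nor efficiency.

The idea is that a publisher who drops a report does not know how many similar reports others hold. If $k$ publishers hold such reports, the contract must be willing to pay about $\ln k$ more than for one of them. Collusion resistance requires the reports she keeps to be worth at least as much as this whole crowd. A small load forces about $\ln N/\lambda$ such increases, one on top of another.

We define the worth of a set (§4.1), bound the price of dropping reports (§4.2), and count the increases (§4.3). We may assume that the cost is finite. Draws with infinite expected payment then have probability zero, and we count them as unsound.

### 4.1 The Worth of a Set

Given $\theta$, the *worth* of a set of reports $A$ is

$$w(A)=\mathbb E_S\Big[\max_{\text{blocks } y \text{ formed from } A}\ \text{total payment for } y\Big].$$

Worth is nonnegative and monotone under inclusion. It does not depend on who owns the reports.

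**Lemma 1.** *Consider a sound draw in which $j$ publishers hold $A^1,\dots,A^j$, with union $A$. Let $\Pi$ be the expected payment, given the draw, when everyone follows the protocol. Then*

$$w(A)-\varepsilon\le\Pi\le w\Big(\bigcup_i\sigma(A^i)\Big)\qquad\text{and}\qquad\sum_{i=1}^j\big(w(A)-w(A\setminus A^i)\big)\ge1-j\varepsilon .$$

*Proof.* The first block ends the game and consists of sent reports. This gives the upper bound on $\Pi$.

Bribes are transfers, so the publishers and the first validator together earn $\Pi$. They could earn $w(A)$ by sending every report and choosing the block with the largest total payment. Hence $w(A)\le\Pi+\varepsilon$, and in particular $w(A)$ is finite.

Let $U_i$ be the expected revenue of publisher $i$. The other publishers and the validator together earn $\Pi-U_i$. They could earn at least $w(A\setminus A^i)$ from their own reports. Hence

$$U_i\le\Pi-w(A\setminus A^i)+\varepsilon\le w(A)-w(A\setminus A^i)+\varepsilon .$$

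Sum over $i$ and use $\sum_iU_i\ge1$. ∎

### 4.2 The Price of Dropping Reports

Given $\theta$ and a set $T$, define

$$D(T)=\{u\in(0,1):u\notin\sigma(T\cup\{u\})\}.$$

These are the labels that a publisher would drop if she held one of them in addition to $T$. Let $p(T)$ be the probability that a uniform label is outside $D(T)$. By exchangeability,

$$(n+1)\,\mathbb E\,p(A_n)=\mathbb E|\sigma(A_{n+1})|.\tag{3}$$

We need soundness in several instances at once. For $1\le|T|\le N/2$, consider the following instances, in which "fresh" reports have independent uniform labels:

- A single publisher holds $T$.
- For each $1\le t\le N/2$, one publisher holds $T$ and one fresh report, and $t-1$ other publishers hold one fresh report each.
- For all $d,j\ge1$ with $dj\le N/2$, there are $j$ publishers with $d$ fresh reports each.

Let $\mathrm{err}(T)$ be the sum of their probabilities of being unsound, given $\theta$ and $T$. Call $T$ *regular* if $1\le|T|\le N/2$ and $\mathrm{err}(T)\le\sqrt\varepsilon$. A regular set is sound for a single publisher, so it has finite worth.

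The list has at most $N^2$ instances, so $\mathbb E\,\mathrm{err}(A_n)\le N^2\varepsilon$. By Markov's inequality, for $1\le n\le N/2$,

$$\Pr[A_n\text{ is not regular}]\le N^2\sqrt\varepsilon.\tag{4}$$

This also holds for $\varepsilon=0$, where $\mathrm{err}(A_n)=0$ almost surely.

**Lemma 2.** *Fix $\theta$ and a regular set $T$. Let $k\ge2$ and $dk\le N/2$. Suppose $\mathcal B\subseteq D(T)^d$ has measure $\beta>0$, and $w(B)\ge a$ for every $B\in\mathcal B$. If $\xi=1-N\varepsilon-\sqrt\varepsilon\,\beta^{-k}$ is positive, then*

$$w(T)+N\varepsilon\ \ge\ a+\xi\,(H_k-1).$$

*Proof.* Draw $B_1,\dots,B_k$ independently and uniformly from $\mathcal B$, and list their labels as $u_1,\dots,u_{dk}$. The joint density of these labels is at most $\beta^{-k}$. So, with probability at least $1-\sqrt\varepsilon\,\beta^{-k}$, all of the following draws are sound:

- one publisher holds $T\cup\{u_t\}$ and others hold $u_1,\dots,u_{t-1}$ separately, for each $t\le dk$;
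- $j$ publishers hold $B_1,\dots,B_j$, for each $j\le k$.

Call this event $\mathcal G$.

In a draw of the first kind, $u_t$ is not sent, because $u_t\in D(T)$. On $\mathcal G$, Lemma 1 and monotonicity therefore give

$$w(T\cup\{u_1,\dots,u_t\})\le w(T\cup\{u_1,\dots,u_{t-1}\})+\varepsilon .$$

Put $\bar w=w(T)+N\varepsilon$. By induction on $t$, we have $w(B_1\cup\dots\cup B_k)\le\bar w$ on $\mathcal G$.

Let $\tilde w=\min\{w,\bar w\}$, let $F_j=B_1\cup\dots\cup B_j$, and let $f(j)=\mathbb E\,\tilde w(F_j)$. By exchangeability, for $2\le j\le k$,

$$j\big(f(j)-f(j-1)\big)=\mathbb E\sum_{i=1}^j\big(\tilde w(F_j)-\tilde w(F_j\setminus B_i)\big).$$

The sum on the right is always nonnegative. On $\mathcal G$ the truncation has no effect, so the sum is at least $1-N\varepsilon$ by Lemma 1. Its expectation is thus at least $\xi$. Dividing by $j$ and summing over $j$ gives

$$\bar w\ge f(k)\ge\min\{a,\bar w\}+\xi(H_k-1).$$

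The last term is positive, so the minimum equals $a$. ∎

### 4.3 Counting the Increases

Assume (1), and take $N$ sufficiently large. Set

$$M=\lceil\rho\ln^2N\rceil,\qquad k=\Big\lfloor\frac{\kappa}{6M\ln N}\Big\rfloor,\qquad\Delta=\ln k-1,\qquad N'=\lfloor N/2\rfloor .$$

By (2), $\Delta=(1-o(1))\ln\kappa$. Also, $Mk\le N/2$.

Fix $\theta$. The *height* of a regular set is $h(T)=\lfloor w(T)/\Delta\rfloor$. For integers $z\ge-1$, let

$$\pi_z=\inf\{p(T):T\text{ is regular and }h(T)\le z\},$$

with $\inf\emptyset=1$. Then $1=\pi_{-1}\ge\pi_0\ge\pi_1\ge\cdots$.

For $1\le n\le N'$, define the error term

$$\eta_n(\theta)=\Pr[A_n\text{ is not regular}\mid\theta]+\Pr\big[|\sigma(A_n)|>M\mid\theta\big]+\frac1N .$$

By (2), (4) and the load bound, $\mathbb E\,\eta_n\le m/M+2/N$.

The next lemma formalizes the following fact: a random set all of whose labels are dropped in favor of $T$ almost always has a smaller height than $T$.

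**Lemma 3.** *For every $\theta$, every $z\ge0$ and every $1\le n\le N'$,*

$$\Pr[p(A_n)\ge\pi_{z-1}\mid\theta]\ \ge\ (1-\pi_z)^n-\eta_n(\theta).$$

*Proof.* If no regular set has height at most $z$, then $\pi_z=1$ and the claim is trivial. Otherwise, fix such a set $T$. For $1\le d\le M$, let

$$\mathcal B_d=\{B\in D(T)^d:w(B)\ge w(T)-\Delta-\varepsilon\}.$$

We first show that the measure $\beta$ of $\mathcal B_d$ is at most $N^{-M-1}$. If it were larger, then

$$\sqrt\varepsilon\,\beta^{-k}\le\exp\big(-\kappa/2+(M+1)k\ln N\big)\le e^{-\kappa/6}.$$

In Lemma 2 we would have $1-\xi=N^{-\omega(1)}$. Since $H_k>\ln k+1/2$, this gives $\xi(H_k-1)\ge\Delta+1/2-o(1)$. Lemma 2 would then yield $(N+1)\varepsilon\ge1/2-o(1)$, contradicting (2). These estimates do not depend on $\theta$ or $T$.

The set $A_n$ has at most $N^M$ nonempty subsets of size at most $M$. So, except with probability $1/N$, none of them belongs to any $\mathcal B_d$. Hence, with probability at least $(1-p(T))^n-\eta_n(\theta)$, all of the following hold:

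- $A_n\subseteq D(T)$;
- $A_n$ is regular and $|\sigma(A_n)|\le M$;
- no subset of $A_n$ belongs to any $\mathcal B_d$.

In this case $\sigma(A_n)$ is nonempty by soundness, and Lemma 1 gives

$$w(A_n)\le w(\sigma(A_n))+\varepsilon<w(T)-\Delta .$$

Thus $h(A_n)\le z-1$, and so $p(A_n)\ge\pi_{z-1}$. To finish, let $p(T)$ tend to $\pi_z$. ∎

Lemma 3 shows that a large ratio $\pi_{z-1}/\pi_z$ causes a large load near $n=1/\pi_z$. To obtain the exact constant, we sum over all $n$. Set

$$Q=\rho\ln N,\qquad x_0=Q/N',\qquad\Lambda=\ln(1/x_0)=(1-o(1))\ln N,$$

and define

$$Y(\theta)=\sum_{n=1}^{N'}\mathbb E[p(A_n)\mid\theta]+\int_{x_0}^1\sum_{1\le n\le Q/x}\eta_n(\theta)\,dx+2 .$$

By (3), $\mathbb E\,p(A_n)\le m/(n+1)$. Therefore

$$\mathbb E\,Y\le m\ln N+Q\Big(\frac mM+\frac2N\Big)\ln N+2\le m\ln N+m+3.\tag{5}$$

**Lemma 4.** *For every $\theta$ and every regular set $A$ with $p(A)\le x_0$,*

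$$(h(A)+1)\,\lambda(\rho-m)\ \ge\ \rho\Lambda-Y(\theta).$$

*Proof.* We have $\pi_{h(A)}\le x_0$. So the disjoint intervals $(\pi_z,\pi_{z-1}]$, for $0\le z\le h(A)$, cover $(x_0,1]$. For $x>x_0$ in the interval with index $z$, put

$$g(x)=\max\{\pi_z,\ x/\rho\}.$$

Then $Q/x\le N'$ and $g(x)\,Q/x\ge\ln N$. By Lemma 3,

$$\begin{aligned}
\sum_{1\le n\le Q/x}\big(\Pr[p(A_n)\ge x\mid\theta]+\eta_n(\theta)\big)
&\ge\sum_{1\le n\le Q/x}(1-g(x))^n\\
&\ge\frac{1-1/N}{g(x)}-1\\
&\ge\frac1{g(x)}-\frac{\rho}{Nx}-1 .
\end{aligned}$$

Integrate over $x\in(x_0,1]$. Since $\rho\Lambda/N\le1$, we obtain

$$Y(\theta)\ge\int_{x_0}^1\frac{dx}{g(x)} .$$

The integral of $\rho/x$ over this range is $\rho\Lambda$. On the interval with index $z$, the function $1/g(x)$ equals $\rho/x$ unless $\pi_z<x<\rho\pi_z$. The shortfall on this interval is zero if $\pi_z=0$. Otherwise, it is at most

$$\int_{\pi_z}^{\rho\pi_z}\Big(\frac\rho x-\frac1{\pi_z}\Big)dx=\rho\lambda-(\rho-1)=\lambda(\rho-m).$$

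There are $h(A)+1$ intervals, which proves the claim. ∎

*Proof of Theorem 1.* Consider a single publisher holding $A=A_{N'}$. Let $\mathcal E$ be the event that $A$ is regular and $p(A)\le x_0$. By (3), (4) and Markov's inequality,

$$\Pr[\mathcal E]\ge1-N^2\sqrt\varepsilon-m/Q=1-o(1).$$

Apply Lemma 4 on $\mathcal E$ and take expectations over $\theta$ and $A$. Using $Y\ge0$, then (5), and then $\rho=O(\rho-m)$, we get

$$\lambda(\rho-m)\,\mathbb E\big[(h(A)+1)\mathbf 1_{\mathcal E}\big]\ge\rho\Lambda\Pr[\mathcal E]-\mathbb E\,Y\ge(1-o(1))(\rho-m)\ln N .$$

Since $\ln N/\lambda\to\infty$, it follows that $\mathbb E[h(A)\mathbf 1_{\mathcal E}]\ge(1-o(1))\ln N/\lambda$.

On $\mathcal E$, Lemma 1 shows that the expected payment is at least $\Delta h(A)-\varepsilon$. Outside $\mathcal E$ it is nonnegative. As $\Delta=(1-o(1))\ln\kappa$, the theorem follows. ∎

### 4.4 Unbounded Participation

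Prrr's logarithmic value function needs no bound on the number of reports. No exact protocol with this feature can filter at all.

**Theorem 2.** *Suppose a single protocol is $0$-sound for every $N$ and has finite expected payment in every instance. Then $\sigma(A_n)=A_n$ almost surely, for every $n\ge1$.*

*Proof.* For $n=1$ this follows from property 1. Now fix $n\ge1$. By (4), the set $T=A_n$ is almost surely regular for all $N\ge2n$, and so has finite worth.

Suppose $D(T)$ has positive measure. Apply Lemma 2 with $d=1$, $\mathcal B=D(T)$, $a=0$ and $\varepsilon=0$. It gives $w(T)\ge H_k-1$ for every $k$, a contradiction. Hence $p(A_n)=1$ almost surely, and (3) gives $\mathbb E|\sigma(A_{n+1})|=n+1$. ∎

## 5. The Sieve Protocol

**Theorem 3.** *Under (1), Sieve is $\varepsilon$-robust, has load at most $m$, and has cost at most $(1+o(1))\ln N\cdot\ln\kappa/\lambda$. It satisfies progress, $2$-efficiency, decentralization and fairness exactly, including when $\varepsilon>0$.*

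We explain the design (§5.1), specify the protocol (§5.2), and analyze it when everyone follows it (§5.3). Robustness is proved in §6.

### 5.1 Design Intuition

Sieve sorts reports into public tiers whose probabilities decrease geometrically. Each tier has its own range of values, and each range starts where the previous one ends. The validator's reward is at least the bottom of the winner's range. A report in a lower tier therefore affects neither the winner nor the price, and can be dropped.

Within a tier, the values must be bounded, but the winner's expected margin must not fall as reports are added. Simply truncating Prrr's exponential values would make the margin fall. We instead move the whole tail to a single point slightly above its conditional mean. The margin then grows slowly with the number of reports, up to a chosen capacity. Finally, we stretch each successive tier a little, so that no publisher prefers to compete in a lower one.

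### 5.2 Specification

The *capacity* $K$ and the other parameters are

$$K=\min\{N,\lceil\rho\ln(1/\varepsilon)\rceil\},\qquad\delta=\frac1{\ln^2N},\qquad c=\frac1{1-\delta},\qquad q=\frac\delta K,\qquad R=\ln\frac1q+c .$$

For $\varepsilon=0$ we take $K=N$. We assume $N$ is large enough that $c\le2$.

The beacon $\theta$ is uniform in $[0,1)$. The *tier* of a report $u$ is

$$\ell(u)=\Big\lfloor\theta+\frac{\ln(1/u)}\lambda\Big\rfloor .$$

The *floors* of the tiers are $b_0=R$ and $b_{\ell+1}=b_\ell+c^\ell R$. Since $c\le2$, induction gives

$$b_\ell\ge c^\ell R.\tag{6}$$

A report $u$ with tier $\ell$ and secret label $s$ has *value*

$$X(u)=b_\ell+c^\ell Z(s),\qquad Z(s)=\begin{cases}\ln(1/s)&\text{if }s>q,\\ R&\text{if }s\le q.\end{cases}$$

Thus $b_\ell\le X(u)\le b_{\ell+1}$. Each step runs as follows.

**Publication.** A publisher holding $A$ sends $\sigma(A)$, the reports in the highest tier present in $A$. She offers no bribe.

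**Inclusion.** The validator takes the highest tier she received and sorts it by increasing secret label, and so by nonincreasing value. She includes the first report, called the *winner*, followed by the second if there is one.

**Processing.** The contract pays as follows.

| Block | Validator | Owner of $u$ |
|---|---|---|
| $(u)$ | $b_{\ell(u)}$ | $X(u)-b_{\ell(u)}$ |
| $(u,u')$ with $\ell(u)=\ell(u')$ and $X(u)\ge X(u')$ | $X(u')$ | $X(u)-X(u')$ |

It makes no other payments. In particular, any other block pays nothing.

### 5.3 Correctness

Let $\gamma(n)$ be the expected difference between the two largest of $n$ independent copies of $Z$. For $n=1$, take the second largest to be $0$. If the highest tier sent is $\ell$ and contains $n$ sent reports, each of them earns $c^\ell\gamma(n)/n$ in expectation.

**Lemma 5.** *We have $1\le\gamma(1)\le\dots\le\gamma(K)$. Moreover, $0<\gamma(n)\le c$ for every $n\ge1$.*

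*Proof.* The difference is the length of the set of $z\ge0$ that exactly one copy exceeds. A copy exceeds $z$ with probability $e^{-z}$ if $z<\ln(1/q)$, and with probability $q$ if $\ln(1/q)\le z<R$. Integrating over $z$ gives

$$\gamma(n)=(1-q)^n+c\,nq(1-q)^{n-1}.$$

The binomial probabilities $(1-q)^n$ and $nq(1-q)^{n-1}$ sum to at most $1$, so $0<\gamma(n)\le c$. Also, $\gamma(1)=1+(c-1)q\ge1$. Finally,

$$\gamma(n+1)-\gamma(n)=q(1-q)^{n-1}\big[c(1-(n+1)q)-(1-q)\big].$$

For $n+1\le K$, we have $c(1-(n+1)q)\ge c(1-\delta)=1$, so this is nonnegative. ∎

**Lemma 6.** *For $1\le n\le N$, we have $\mathbb E|\sigma(A_n)|\le m$ and $\Pr[|\sigma(A_n)|>K]\le\varepsilon$.*

*Proof.* The numbers $\ln(1/u)$ are independent standard exponentials. For $0\le j<n$, let $G_j$ be the gap between the largest and the $(j+1)$-st largest. By memorylessness, $\Pr[G_j\le x]=(1-e^{-x})^j$ for $x>0$.

The highest tier has more than $j$ reports exactly when these two reports share a tier. Over the choice of $\theta$, this has probability $\max\{0,1-G_j/\lambda\}$. Hence

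$$\Pr[|\sigma(A_n)|>j]=\frac1\lambda\int_0^\lambda(1-e^{-x})^j\,dx .$$

Summing over $j$ gives at most $\frac1\lambda\int_0^\lambda e^x\,dx=m$.

If $K\ge n$, the second claim is trivial. Otherwise $K\ge\rho\ln(1/\varepsilon)$, and the probability is at most $(1-1/\rho)^K\le e^{-K/\rho}\le\varepsilon$. ∎

**Lemma 7.** *Under (1), the cost of Sieve is at most $(1+o(1))\ln N\cdot\ln\kappa/\lambda$.*

*Proof.* Let $\ell^*$ be the highest tier among all reports. The contract pays the winner's value, so its expected payment is at most

$$\mathbb E\,b_{\ell^*+1}=R\Big(1+\sum_{j\ge0}c^j\Pr[\ell^*\ge j]\Big).$$

Let $J=\lceil\ln N/\lambda\rceil+1$. A union bound gives $\Pr[\ell^*\ge j]\le N\rho^{1-j}\le\rho^{J-j}$. The sum is therefore at most

$$c^J\Big(J+\sum_{i\ge0}(c/\rho)^i\Big).$$

Since $\lambda$ is bounded away from $0$, we have $c^J=1+o(1)$, and the geometric series is $O(1)$. Also, $J=(1+o(1))\ln N/\lambda\to\infty$. Finally, $K\le\rho\kappa+1$, so $R=\ln K+2\ln\ln N+c\le(1+o(1))\ln\kappa$. ∎

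Progress and $2$-efficiency follow from the inclusion rule. Every report in tier $\ell^*$ is sent, so the outcome depends on the set of all reports and not on who holds them. The labels are exchangeable, so all reports have the same expected reward, which proves fairness. That reward is positive by Lemma 5, and the validator earns at least $b_0$. This proves decentralization.

**Relays.** Network nodes can apply the same filter, which helps when there are many small publishers. Suppose a node sees $n$ reports in an order independent of the public draw. It keeps only the highest tier seen so far, and forwards a report if it belongs to that tier on arrival. By Lemma 6 and exchangeability, the $i$-th report is forwarded with probability at most $m/i$. In expectation, the node thus stores at most $m$ reports at any given time and forwards at most $mH_n$. It never drops a report of tier $\ell^*$.

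## 6. Incentive Compatibility of Sieve

We first bound what a single block can pay (§6.1). We then treat deviations by publishers (§6.2) and collusion with the validator (§6.3). When offered bribes, a validator follows the inclusion rule if it is a best response, and otherwise plays any best response.

### 6.1 Single-Step Analysis

For a nonempty set of reports $P$, let $V(P)$ be the validator's reward when she applies the inclusion rule to $P$.

**Lemma 8.** *Fix all labels, and let $B\subseteq P$. Any block formed from $P$ pays the validator and the reports in $B$ a total of at most*

$$\max\Big\{V(P),\ \max_{u\in B}X(u)\Big\},$$

*where the inner maximum is $0$ if $B$ is empty. The prescribed block pays them exactly this amount.*

*Proof.* Let $\ell$ be the highest tier in $P$. Then $V(P)\ge b_\ell$, and reports in lower tiers have value at most $b_\ell$. So every report other than the winner has value at most $V(P)$.

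A block with one report pays the validator at most $b_\ell$. A block with two reports pays her at most the smaller of their values. Thus no block pays her more than $V(P)$.

If a block starts with a report $u\in B$, its total payment is at most $X(u)$. Otherwise, the reports in $B$ receive nothing. This proves the bound.

The prescribed block pays the validator and $B$ the winner's value if the winner is in $B$, and $V(P)$ otherwise. In both cases this equals the stated maximum. ∎

Taking $B=\emptyset$ shows that the inclusion rule is a best response when there are no bribes.

### 6.2 Equilibrium

Fix a public draw, and let $A$ be the set of all reports. Let $\ell^*$ be its highest tier, and let $n^*=|\sigma(A)|$. If a set of publishers holds $n_0$ of the reports in that tier, its expected revenue under the protocol is

$$U=c^{\ell^*}\gamma(n^*)\,\frac{n_0}{n^*}.$$

**Lemma 9.** *Suppose $n^*\le K$. Consider any set of publishers and the subgame starting at any step. If the other publishers follow Sieve and validators play best responses, this set earns at most $U$ in expectation.*

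*Proof.* We use backward induction. We may assume that the coalition's continuation revenue after an empty block is at most $U$. After the last step it is $0$.

Suppose the coalition sends $B$, and let $P$ be the set of all sent reports. If $P$ is empty, the claim follows from the induction hypothesis. Otherwise, let $\ell$ be the highest tier in $P$. Let $r$ be the reward of $B$ in the prescribed block for $P$. It depends on $S$ and satisfies $0\le r\le c^\ell R$.

Any best response gives the validator at least $V(P)$, including bribes. If she chooses a nonempty block, Lemma 8 leaves the coalition at most $r$. If she chooses the empty block, the coalition must have paid her at least $V(P)\ge b_\ell$. So, for every $S$, the coalition's expected revenue is at most

$$\max\{r,\ U-b_\ell\}.$$

If $U>b_\ell$, then (6) gives $r\le b_\ell<U$, and we are done. If $U\le b_\ell$, the maximum is $r$, and it remains to show $\mathbb E\,r\le U$. There are two cases.

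*(i) $\ell=\ell^*$.* The other publishers send all their $n'=n^*-n_0$ reports of this tier. The coalition sends some number $n_1\le n_0$. By Lemma 5,

$$\mathbb E\,r=c^{\ell^*}\gamma(n'+n_1)\,\frac{n_1}{n'+n_1}\le U .$$

*(ii) $\ell<\ell^*$.* The other publishers hold no report of tier $\ell^*$, since they would have sent it. So $n_0=n^*$. By Lemma 5,

$$\mathbb E\,r\le c^{\ell+1}\le c^{\ell^*}\le c^{\ell^*}\gamma(n^*)=U .\qquad∎$$

Lemmas 8 and 9 show that Sieve is a subgame-perfect equilibrium whenever $n^*\le K$, and that no coalition of publishers gains by deviating. Payments do not depend on identities, so this also covers Sybil attacks.

### 6.3 Publisher and Validator Collusion

**Lemma 10.** *Suppose $n^*\le K$. No coalition of publishers and the first validator gains by deviating, even if its publishers learn the first secret string before acting.*

*Proof.* Let $B$ be the set of the coalition's reports. Under the protocol, the first block is the one prescribed for $A$. By Lemma 8 with $P=A$, no other nonempty block pays the coalition more, for any secret string.

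If the first block is empty, Lemma 9 bounds the coalition's later expected revenue by $U$. By Lemma 5, the inequality $c\le R$ and (6),

$$U\le c^{\ell^*+1}\le c^{\ell^*}R\le b_{\ell^*}\le V(A).$$

Following the protocol already gives the coalition at least $V(A)$. ∎

*Proof of Theorem 3.* By Lemma 6, $n^*\le K$ with probability at least $1-\varepsilon$. In that case the first block is nonempty, and the publishers' total expected revenue is $c^{\ell^*}\gamma(n^*)\ge1$. Lemmas 8–10 give the other two properties of a robust draw. The load, the cost and the four goals of [1] were established in §5.3. ∎

## 7. Conclusion

Given a bound $N$ on participation, the equilibrium, fairness and collusion guarantees of Prrr can be kept while each publisher sends a constant expected number $m>1$ of reports. In our model, the optimal cost of doing so is $(1+o(1))\ln^2N/\lambda$, where $(e^\lambda-1)/\lambda=m$. Sieve attains this cost with two on-chain reports, and more block space does not improve the leading term.

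The lower bound relies on settlement by a single block, on filters that see only the publisher's own reports, and on resistance to publisher–validator collusion. We have not determined the optimal cost when one of these is dropped, or outside condition (1), for example when $\varepsilon$ is inverse polynomial in $N$.
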